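# How Much Noise Can a Fredholm Kernel Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fredholm kernels use unlabeled data to suppress directions of low variance. We determine how far this can go when the inner and outer kernels are arbitrary, but fixed before the data are seen.

Let a one-dimensional standard Gaussian signal in $\mathbb R^D$ be labeled by its sign and corrupted by independent orthogonal noise of covariance at most $\sigma^2I$. In the worst case over such noise, and with unlimited unlabeled data, the best Fredholm kernel needs order $1+D\sigma^{12}$ labels, up to a factor $\log^2D$. The best data-independent kernel needs order $1+D\sigma^4$, and PCA needs one. For kernels that integrate a fixed number $m$ of times against the marginal, the sharp exponent of $\sigma$ is $4m+4$. The hard marginals are Gaussian mixtures built from an error-correcting code.

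We also treat a single Gaussian with anisotropic noise, unknown signal dimension at most 12, and signal variances in $[1,1+\eta]$. Among rotation-invariant Fredholm kernels that estimate the clean linear kernel with small constant bias, the best worst-case variance has order $\eta^4D\sigma^{12}$ whenever this quantity is at most 1.

## 1 Introduction

Many semi-supervised methods use unlabeled data to reshape a kernel. Que, Belkin and Wang [1] proposed to do so by averaging an inner kernel over the marginal distribution, with weights given by an outer kernel. They called the result a Fredholm kernel. Their motivation was the *noise assumption*: directions of low variance carry no information about the label. In a Gaussian model, they proved that two particular Fredholm kernels estimate the noise-free kernel with less variance than direct evaluation.

The construction leaves great freedom, since the outer kernel can be any function of two points. One may therefore hope that a better choice removes the noise altogether, as projection onto the leading principal components would. In this paper we find the limit of what any choice can achieve. The limit comes from the fact that a Fredholm kernel integrates against the marginal only twice.

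Throughout, the signal variance is scaled to 1 and the noise variance is at most $\sigma^2\le1/4$ in every direction. Our contributions are as follows.

(1) For classification with a one-dimensional Gaussian signal and worst-case noise, the optimal number of labels for a fixed Fredholm kernel has order $1+D\sigma^{12}$, up to a factor $\log^2D$. This factor disappears when $\sigma$ is polynomially small in $D$. The lower bound holds for all inner and outer kernels, normalized or not, any amount of unlabeled data, and any rule for fitting the coefficients. Each further integration gains a factor $\sigma^4$ and, up to logarithms, no more.

(2) For regression on a polynomial of a $d$-dimensional signal, with $d$ and $\sigma$ fixed, Fredholm kernels need $\Omega(D^d/\log^2D)$ labels in the worst case. After PCA, $4^d$ labels suffice. This covers all unnormalized Fredholm kernels, and normalized ones that use the exact marginal and a rotation-invariant outer kernel.

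(3) In the exact Gaussian model of [1], a tilted outer kernel estimates the clean linear kernel without bias and with arbitrarily small variance. This improvement is fragile. Suppose that the signal variances range over $[1,1+\eta]$, the signal dimension is unknown, and the noise is anisotropic. Then every rotation-invariant Fredholm kernel of small bias has worst-case variance $\Omega(\min\{1,\eta^4D\sigma^{12}\})$. For bounded signal dimension, the tilted kernel attains $O(\eta^4D\sigma^{12})$.

**Related work.** Gong, Xu and Chen [2] proved generalization upper bounds for Fredholm classifiers. Zhai et al. [3] proved upper bounds for polynomial spectral transforms of a kernel. Transforms of finite degree belong to the class studied here.

Lower bounds for kernel methods usually count dimensions or sign patterns [4, 5, 6]. Those that let the kernel depend on the marginal keep the marginal fixed while the target varies. This includes the distribution-dependent bounds of Kamath, Montasser and Srebro [5] and the recent sharp bounds of R. Wang [7] for spiked Gaussian inputs. Such bounds apply equally to kernels built by PCA, so they cannot separate Fredholm kernels from PCA. The bounds of [8, 9] allow an informative marginal, but concern data-independent kernels. In our problems the marginal determines the target up to sign, and the kernel is allowed to use it.

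The closest result in spirit is due to Price and Xun [10]. They show that mergeable summaries need $\Omega(D^2/R^2)$ bits to find a top eigenvector at spectral ratio $R$. Their bound concerns memory, whereas we allow exact real values and interactions between all pairs of points.

We borrow several standard tools: the final counting steps [4, 5, 6], the use of codes to obtain set systems with small intersections [11], and low-rank approximations of the identity matrix [12]. Grading functionals of a distribution by their number of integrations goes back to Halmos [13]. The new steps are Lemmas 5 and 9.

## 2 Fredholm Kernels and Kernels of Order $m$

Let $x_1,\dots,x_N$ be independent draws from a distribution $p$ on $\mathbb R^D$, of which the first $l\ge1$ are labeled. Write $\mu$ for their empirical measure. We allow $N=\infty$, by which we mean $\mu=p$. The Fredholm kernel with outer kernel $k$ and inner kernel $k_{\mathcal H}$ is

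$$k_F(x,z)=\iint k(x,u_1)\,k_{\mathcal H}(u_1,u_2)\,k(z,u_2)\,d\mu(u_1)\,d\mu(u_2).$$

Its normalized version is divided by $\int k(x,u)\,d\mu(u)\int k(z,u)\,d\mu(u)$. Both are instances, with $m=2$, of the following notion.

**Definition 1.** A *kernel of order $m$* is given by two Borel functions $F$ and $A$ through

$$\kappa_\mu(x,z)=\frac{\int F(x,z,\mathbf u)\,d\mu^m(\mathbf u)}{h_\mu(x)\,h_\mu(z)},\qquad h_\mu(x)=\int A(x,\mathbf u)\,d\mu^m(\mathbf u),$$

where $\mathbf u=(u_1,\dots,u_m)$. It is *unnormalized* if $A\equiv1$. It is *rotation-invariant* if $F$ and $A$ are unchanged when the same orthogonal map is applied to all their arguments.

We assume that the integrals converge absolutely, and that $h_\mu$ does not vanish, for the measures to which the kernel is applied. Neither symmetry nor positivity is required. Order 0 gives the data-independent kernels. The degree-$(m+1)$ transforms of a fixed base kernel in [3] have order $m$.

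**Learners.** A *learner of order $m$* fixes $F$, $A$ and $N$, and outputs

$$f(x)=\alpha_0+\sum_{i=1}^l\alpha_i\,\kappa_\mu(x,x_i).\tag{1}$$

The choice of $F,A,N$ may depend on $l$ and on the parameters of the model, but not on $p$. This restriction is needed, since the inner kernel could otherwise contain the PCA projection. The coefficients may be any measurable function of the sample, of $p$ and of the target. In particular, (1) covers the square-loss and hinge-loss algorithms of [1] with any regularization. Our upper bounds use only the labels to set the coefficients.

## 3 The Noise Assumption and Label Complexity

We use the subspace model of [1, Section 4.2], and ask of the noise only that its variance be small. Fix $D\ge2$ and $0<\sigma\le1/2$. The class $\mathcal P_d$ consists of the laws of

$$x=\sum_{r=1}^d g_rv_r+\varepsilon.$$

Here $v_1,\dots,v_d$ are orthonormal and $g\sim\mathcal N(0,I_d)$. The noise $\varepsilon$ is independent of $g$ and orthogonal to every $v_r$. It has mean zero and covariance $\Gamma\preceq\sigma^2I$. We write $P$ for the projection onto the span of the $v_r$.

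For classification we take $d=1$ and $y=\operatorname{sgn}\langle v_1,x\rangle$. The error of $f$ is $\Pr(yf(x)\le0)$. Let $l_m(D,\sigma)$ be the least $l$ for which some learner of order $m$ has expected error at most $1/4$ on every such problem.

These problems are easy for PCA. The top eigenvector of the covariance of $p$ is $\pm v_1$, and a single label fixes the sign.

Below, $c$ and $C$ denote positive constants that depend only on $m$ unless stated otherwise.

## 4 Theoretical Results for Arbitrary Fredholm Kernels

### 4.1 Classification

**Theorem 2.** *For every $m\ge0$,*

$$\frac{c\,D\sigma^{4m+4}}{\Lambda}\le l_m(D,\sigma)\le2+64\,D\sigma^{4m+4},\qquad \Lambda=\min\left\{(\log_2D)^m,\ \Big\lceil\frac{\log D}{\log(1/\sigma)}\Big\rceil^{2m+2}\right\}.$$

*The upper bound is attained with $N=\infty$ by the kernel $x^T\Sigma^mz$, where $\Sigma=\int uu^Tdp(u)$. For $m=2$ this is the Fredholm kernel with linear inner and outer kernels.*

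**Remark.** If $\sigma\le D^{-\beta}$ for a fixed $\beta>0$, then $\Lambda$ is bounded and $l_m$ is determined up to constants. If the learner may select among $H$ kernels, for instance by cross-validating a bandwidth, the lower bound holds after division by $H$. To see this, add the $H$ spaces given by Lemma 5.

The proof also shows how many integrations are needed to compete with PCA.

**Corollary 3.** *Let $m^*=\ln D/(4\ln(1/\sigma))$. If $m\ge m^*$, then $l_m\le6$. Conversely, fix $\beta\in(0,1)$ and a sufficiently small $\sigma$ depending on $\beta$. For all large $D$, every $m\le\beta m^*$ has $l_m\ge D^{(1-\beta)/2}$.*

We now prove the lower bound from three lemmas. All remaining proofs are in the appendix. The idea is to find $D$ marginals with mutually orthogonal signals whose linear span has dimension only about $\sigma^{-4}\log D$. We describe the construction for general $d$, for use in Section 4.2.

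**Lemma 4.** *Let $n\ge2$ and $\delta=\sigma^2/2$. There are words $c_1,\dots,c_n\in[q]^L$, any two of which agree in at most $\delta L$ positions, with either of the following parameters:*

*(a) $q\le12\sigma^{-2}$ and $L\le3\sigma^{-2}\log_2n$;*

*(b) $q=L\le4\sigma^{-2}\lceil\log n/\log(1/\sigma)\rceil$.*

**The hard marginals.** Put $n=\lfloor D/d\rfloor$ and $Q=q^d$. Index $dn$ of the coordinates by pairs $(r,i)\in[d]\times[n]$. For $s=(a,\mathbf b)\in[L]\times[q]^d$, let $\nu_s$ be the centered Gaussian with independent coordinates in which $(r,i)$ has variance 1 if $c_i(a)=b_r$. All other coordinates have variance $\delta$. For $\mathbf j\in[n]^d$ define

$$c_{\mathbf j}(a)=(c_{j_1}(a),\dots,c_{j_d}(a)),\qquad p_{\mathbf j}=\frac1L\sum_{a=1}^L\nu_{(a,\,c_{\mathbf j}(a))}.$$

In every component of $p_{\mathbf j}$, the coordinates $(r,j_r)$ are standard Gaussian and independent of the rest. The same is therefore true in the mixture. The remaining coordinates are uncorrelated. Each has variance 1 in at most a fraction $\delta$ of the components, so its overall variance is at most $2\delta=\sigma^2$. Hence $p_{\mathbf j}\in\mathcal P_d$, with $v_r=e_{(r,j_r)}$.

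**Lemma 5.** *Fix a learner of order $m$, and let*

$$T=(lQ+1)\binom{LQ+m-1}{m}.$$

*The samples from all the $p_{\mathbf j}$ can be drawn on one probability space so that the following holds. For every outcome there is a single space $\mathcal F$ of functions, of dimension at most $T$, such that the output on each problem $\mathbf j$ is $f_{\mathbf j}=g_{\mathbf j}/h_{\mathbf j}$ with $g_{\mathbf j},h_{\mathbf j}\in\mathcal F$. Here $h_{\mathbf j}$ is the normalizer $h_\mu$ for that problem.*

Let $\omega(t)=\sqrt{t\ln(e/t)}$ for $0<t\le1$, and $\omega(t)=1$ for $t>1$. This function is concave and nondecreasing.

**Lemma 6.** *Let $x$ be a random vector whose coordinates $x_j$, $j\in J$, have independent uniform signs. Let $f_j=g_j/h_j$, where all $g_j,h_j$ lie in a fixed space of dimension at most $T$. Then*

$$\frac1{|J|}\sum_{j\in J}\Pr\big(x_jf_j(x)\le0\big)\ge\frac12-\omega\Big(\frac T{|J|}\Big).$$

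To combine the lemmas, fix the samples in Lemma 5 and draw $\mathbf j$ uniformly. Generate a test point from $p_{\mathbf j}$ by drawing a uniform $a\in[L]$, setting $s=(a,c_{\mathbf j}(a))$, and drawing $x\sim\nu_s$. Given $s=(a,\mathbf b)$, the index $\mathbf j$ is independent of $x$ and uniform on $J_s=\{\mathbf j:c_{\mathbf j}(a)=\mathbf b\}$. For each $a$ these sets partition $[n]^d$ into at most $Q$ parts. Therefore

$$\mathbb E\,\frac1{|J_s|}\le\frac Q{n^d}.\tag{2}$$

Now take $d=1$. Apply Lemma 6 conditionally on $s$, and then Jensen's inequality with (2). The error averaged over $j$ is at least $\frac12-\omega(Tq/D)$. This holds for every outcome of the samples, so some $j$ has at least this expected error. Since $\omega(1/100)<1/4$, a successful learner has $Tq\ge D/100$. Using $lq+1\le2lq$, we obtain

$$l\ \ge\ \frac{D}{200\,q^2\binom{Lq+m-1}{m}}\ \ge\ \frac D{200\,q^{m+2}L^m}.\tag{3}$$

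The two codes of Lemma 4 give the two terms of $\Lambda$. This proves the lower bound in Theorem 2.

The exponent 12 can be read off from (3). The labeled points and the test point each contribute $q\approx\sigma^{-2}$. Each of the two integrations contributes $Lq\approx\sigma^{-4}$.

### 4.2 Nonlinear targets

The gap to PCA widens for nonlinear functions of the signal. For $p\in\mathcal P_d$, consider the regression target $y=\prod_{r\le d}\langle v_r,x\rangle$, which has $\mathbb Ey^2=1$.

**Theorem 7.** *Let $D\ge2d$. Consider a learner of order $m$ that either is unnormalized, or has $N=\infty$ and a rotation-invariant $A$. If its expected squared error is at most $1/2$ on every such problem, then*

$$l\ \ge\ \frac{c\,\sigma^{2m}}{(\log_2D)^m}\left(\frac{c\,D\sigma^{2m+4}}d\right)^d.$$

**Remark.** Interpolation with the PCA kernel $(x^TPz)^d$ recovers $y$ almost surely from $\binom{2d-1}d<4^d$ labels. When $p$ has a density, as our hard marginals do, the data-independent kernel $(x^Tz)^d$ does so from $\binom{D+d-1}d$ labels. Thus, for fixed $m$, $d$ and $\sigma$, unlabeled data do not improve the exponent of $D$ for these learners.

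### 4.3 Kernel approximation with Gaussian noise

We now return to single Gaussians and to the variance criterion of [1].

**Problem setup.** Let $D\ge24$, $0\le\eta\le1$ and $N=\infty$. The class $\mathcal G_\eta$ consists of the laws $\mathcal N(0,\Sigma)$ where $\Sigma$ has between 1 and 12 eigenvalues in $[1,1+\eta]$, and all others in $[\sigma^2/2,\sigma^2]$. For independent $x,z\sim p$, let $\bar x,\bar z$ be their projections onto the span of the eigenvectors of the first group. The target $k^*(\bar x,\bar z)$ is either $\bar x^T\bar z$ or $\exp(-\|\bar x-\bar z\|^2/2r)$.

As in [1], the kernel may be rescaled. Let $\tilde\kappa=\gamma(p)\kappa_p$, where the constant $\gamma(p)$ depends arbitrarily on $p$. Put $\bar\kappa=\mathbb E[\tilde\kappa\mid\bar x,\bar z]$. The worst-case squared bias and variance are

$$B=\sup_{p\in\mathcal G_\eta}\mathbb E(\bar\kappa-k^*)^2,\qquad V=\sup_{p\in\mathcal G_\eta}\mathbb E(\tilde\kappa-\bar\kappa)^2.$$

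**Theorem 8.** *(a) Consider a rotation-invariant kernel of order 2 for which $\int|F(x,z,\mathbf u)|\,dp^2(\mathbf u)$ is locally bounded in $(x,z)$ for each $p\in\mathcal G_\eta$. If $B\le c$, then*

$$V\ge c\min\{1,\ \eta^4D\sigma^{12}\}.$$

*The constant $c$ is absolute for the linear target, and depends only on $r$ for the Gaussian target.*

*(b) Let $\theta>0$ and $\theta\ge2\eta$. For the linear target and $\gamma\equiv1$, the normalized Fredholm kernel with*

$$k(x,u)=\exp\Big(x^Tu+\frac{1-\theta}2\big(\|x\|^2+\|u\|^2\big)\Big),\qquad k_{\mathcal H}(u_1,u_2)=\theta^2u_1^Tu_2$$

*has $B\le C(\eta/\theta)^2$ and $V\le16\,\theta^4D\sigma^{12}$.*

When $\eta>0$, taking $\theta$ to be a large constant multiple of $\eta$ shows that (a) is sharp for the linear target whenever $\eta^4D\sigma^{12}\le1$.

**Remark.** The model of [1] has $\eta=0$. Their estimator of the linear kernel has variance at least $(D-d)\sigma^{12}$ at every bandwidth (Lemma 7 of their full version). Part (b) is unbiased in that model, and its variance tends to zero with $\theta$.

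For Gaussian noise, the proof of the upper bound in Theorem 2 then shows that two labels suffice. So the non-Gaussian noise in that theorem cannot be dispensed with. The tilted kernel draws on the far tails of $p$, and we make no claim about it for finite $N$.

The proof of (a) compares six Gaussians, each obtained from one list of eigenvalues by deleting two copies of a value $\lambda_i$. Suitable averaged derivatives of the kernel's numerator turn out to be quadratic in the deleted value, whatever $F$ is (Lemma 9). Polynomial interpolation then limits how differently signal and noise can be treated.

**What remains open.** We do not know whether $\Lambda$ can be removed when $\sigma$ is constant. Our upper bounds use the exact marginal, and we have not determined the optimal trade-off between $l$ and a finite $N$.

## A Proofs

### A.1 Proof for Lemma 4

(a) We use the greedy Gilbert–Varshamov argument. Take $q=\lceil2e/\delta\rceil$, $L=\lceil\delta^{-1}\log_2n\rceil$ and $t=\lfloor\delta L\rfloor+1>\log_2n$. The fraction of words that agree with a given word in at least $t$ positions is at most

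$$\binom Ltq^{-t}\le\Big(\frac{eL}{tq}\Big)^t\le2^{-t}<\frac1n.$$

Hence $n$ words can be chosen one after another.

(b) We use a Reed–Solomon code. Let $t=\lceil\log n/\log(1/\sigma)\rceil$, and let $q$ be a power of two in $[t/\delta,2t/\delta)$. There are $q^t\ge n$ polynomials of degree less than $t$ over $\mathbb F_q$. Any two agree at fewer than $t\le\delta q$ points. ∎

### A.2 Lemma 5: A Common Space of Predictors

For each sample index $i$, draw $a_i$ uniformly from $[L]$, and then draw $X_{i,\mathbf b}\sim\nu_{(a_i,\mathbf b)}$ for every $\mathbf b\in[q]^d$. Do this independently for different $i$. Give problem $\mathbf j$ the points $x_i=X_{i,c_{\mathbf j}(a_i)}$. These are independent with law $p_{\mathbf j}$.

Define $LQ$ measures, none of which depends on $\mathbf j$, by

$$\mu_{(a,\mathbf b)}=\frac1N\sum_{i\le N:\,a_i=a}\delta_{X_{i,\mathbf b}}\quad(N<\infty),\qquad\mu_{(a,\mathbf b)}=\frac1L\nu_{(a,\mathbf b)}\quad(N=\infty).$$

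In both cases, the measure used by the learner on problem $\mathbf j$ is exactly

$$\mu=\sum_{a=1}^L\mu_{(a,\,c_{\mathbf j}(a))}.\tag{4}$$

Averaging $F$ and $A$ over permutations of $\mathbf u$ does not change the kernel, so we may assume that they are symmetric in $\mathbf u$. Multiplying (1) by $h_\mu$ gives

$$h_\mu f=\alpha_0h_\mu+\sum_{i\le l}\frac{\alpha_i}{h_\mu(x_i)}\int F(\cdot,x_i,\mathbf u)\,d\mu^m(\mathbf u).$$

Expand $\mu^m$ using (4). Both $h_\mu f$ and $h_\mu$ become linear combinations of the functions

$$\int F(\cdot,X_{i,\mathbf b},\mathbf u)\,d\mu_{s_1}\cdots d\mu_{s_m}\qquad\text{and}\qquad\int A(\cdot,\mathbf u)\,d\mu_{s_1}\cdots d\mu_{s_m}.$$

Here $i\le l$, $\mathbf b\in[q]^d$, and $\{s_1,\dots,s_m\}$ is a multiset from $[L]\times[q]^d$. There are at most $T$ such functions. Let $\mathcal F$ be the span of those that occur for some $\mathbf j$. Their integrals converge absolutely, because each $\mu_s$ in (4) is dominated by $\mu$. ∎

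### A.3 Proof for Lemma 6

The claim is trivial if $|J|<T$, so assume $|J|\ge T$. We use two standard facts [14].

- Closed homogeneous halfspaces in $\mathbb R^T$ have VC dimension $T$. By Sauer's lemma, they induce at most $(e|J|/T)^T$ sign patterns on $|J|$ points.
- By Massart's lemma, for $\mathcal Y\subseteq\{\pm1\}^J$ and uniform $\chi\in\{\pm1\}^J$ we have $\mathbb E\max_{y\in\mathcal Y}\langle y,\chi\rangle\le\sqrt{2|J|\ln|\mathcal Y|}$.

Write $g_j(x)=\langle w_j,\phi(x)\rangle$ with fixed $w_j\in\mathbb R^T$, and likewise for $h_j$. Set $\operatorname{sgn}0=1$ and $\hat y_j(x)=\operatorname{sgn}g_j(x)\operatorname{sgn}h_j(x)$. By the first fact, the vector $\hat y(x)$ ranges over a fixed set $\mathcal Y$ of size at most $(e|J|/T)^{2T}$.

Let $\chi_j=\operatorname{sgn}x_j$. If $x_jf_j(x)>0$, then $\hat y_j(x)=\chi_j$. So the fraction of $j$ with $x_jf_j(x)\le0$ is at least

$$\frac12-\frac1{2|J|}\max_{y\in\mathcal Y}\langle y,\chi\rangle.$$

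Taking expectations and using the second fact gives the result. ∎

### A.4 The Upper Bound in Theorem 2

Take $A\equiv1$ and $F=\langle x,u_1\rangle\langle u_1,u_2\rangle\cdots\langle u_m,z\rangle$. Then $\kappa_p(x,z)=x^T\Sigma^mz$, where $\Sigma=v_1v_1^T+\Gamma$. Use the coefficients $\alpha_0=0$ and $\alpha_i=y_i/l$. Writing $x=gv_1+\varepsilon$ and $x_i=g_iv_1+\varepsilon_i$, we get

$$f(x)=\bar g\,g+\zeta,\qquad\bar g=\frac1l\sum_i|g_i|,\qquad\zeta=\frac1l\sum_iy_i\,\varepsilon^T\Gamma^m\varepsilon_i.$$

The variables $g,\bar g,\zeta$ are independent, because $y_i$ is independent of $|g_i|$. Also $\mathbb E\zeta^2=\operatorname{tr}(\Gamma^{2m+2})/l\le D\sigma^{4m+4}/l$.

An error requires $g$ to lie between $0$ and $-\zeta/\bar g$. This has conditional probability at most $|\zeta|/(\bar g\sqrt{2\pi})$. For $l\ge2$, the AM–GM and Jensen inequalities give

$$\mathbb E\,\bar g^{-1}\le\big(\mathbb E|g|^{-1/l}\big)^l\le\big(\mathbb E|g|^{-1/2}\big)^2<3.$$

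The expected error is therefore at most $2\sqrt{D\sigma^{4m+4}/l}$. This is at most $1/4$ once $l\ge\max\{2,64D\sigma^{4m+4}\}$. ∎

### A.5 Proof for Corollary 3

If $m\ge m^*$, then $D\sigma^{4m+4}\le\sigma^4\le1/16$, which gives the first claim.

For the second, use code (a), so that $M:=Lq\le52\sigma^{-4}\ln D$. The function $t\mapsto(e+eM/t)^t$ is increasing for $t>0$ and is at least 1. Hence, for $m\le\beta m^*$,

$$\binom{M+m-1}m\le\Big(e+\frac{208\,e\ln(1/\sigma)}{\beta\sigma^4}\Big)^{\beta m^*}=D^{\beta+o(1)}.$$

The term $o(1)$ does not depend on $D$ and tends to zero with $\sigma$. Choose $\sigma$ so that it is at most $(1-\beta)/4$. The first inequality in (3) then gives $l\ge D^{3(1-\beta)/4}/(200q^2)$. Since $q$ does not depend on $D$, the claim follows. ∎

### A.6 Proof for Theorem 7

Use the marginals $p_{\mathbf j}$ with code (a), and fix the samples in Lemma 5. Draw $(\mathbf j,s,x)$ as in Section 4.1. Condition on $s$ and on the absolute values of all coordinates of $x$. What remains of $x$ is a uniform sign vector $\chi$, independent of $\mathbf j$.

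The normalizer $h_{\mathbf j}(x)$ does not depend on $\chi$. In the unnormalized case it equals 1. In the other case, both $A$ and $p_{\mathbf j}$ are invariant under changes of coordinate signs. So, as functions of $\chi$, all the $f_{\mathbf j}$ lie in one subspace of $L^2(\{\pm1\}^D)$ of dimension at most $T$.

The target is $y_{\mathbf j}=|y_{\mathbf j}|\prod_r\chi_{(r,j_r)}$, and these products of signs are orthonormal as $\mathbf j$ varies. Let $\pi_{\mathbf j}\in[0,1]$ be the squared norm of the projection of the $\mathbf j$-th product onto the subspace. Bessel's inequality gives $\sum_{\mathbf j}\pi_{\mathbf j}\le T$. The conditional squared error of $f_{\mathbf j}$ is at least $y_{\mathbf j}^2(1-\pi_{\mathbf j})$.

Now remove the conditioning. We have $\mathbb Ey_{\mathbf j}^2=1$ and $\mathbb Ey_{\mathbf j}^4=3^d$. By (2), $\mathbb E\pi_{\mathbf j}^2\le\mathbb E\pi_{\mathbf j}\le TQ/n^d$. By Cauchy–Schwarz, the average squared error is at least

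$$1-\sqrt{3^dTQ/n^d}.$$

For this to be at most $1/2$, we need $TQ\ge(n/3)^d/4$. Since $T\le2lQ(LQ)^m$, it follows that

$$l\ge\frac1{8L^m}\Big(\frac n{3q^{m+2}}\Big)^d.$$

Substituting $n\ge D/(2d)$ and the parameters of code (a) finishes the proof. ∎

### A.7 Proof for Theorem 8(b)

The probability measure proportional to $k(x,u)\,dp(u)$ is Gaussian with precision matrix $\Sigma^{-1}-(1-\theta)I$. This matrix is positive definite, since its eigenvalues are at least $\theta-\eta$. The mean of the measure is $Wx/\theta$, where

$$W=\theta\big(\Sigma^{-1}-(1-\theta)I\big)^{-1}.$$

Thus $\kappa_p(x,z)=x^TW^2z$. On an eigenvector of $\Sigma$ with eigenvalue $\lambda$, the matrix $W$ acts by $W_\lambda=\theta/(\lambda^{-1}-1+\theta)$. Signal eigenvalues have $1\le W_\lambda\le1+2\eta/\theta$. Noise eigenvalues have $W_\lambda\le2\theta\sigma^2$. Hence the squared bias and the variance are

$$\sum_{\text{signal}}\lambda^2(W_\lambda^2-1)^2\le C(\eta/\theta)^2,\qquad\sum_{\text{noise}}\lambda^2W_\lambda^4\le16\,\theta^4D\sigma^{12}.\qquad∎$$

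### A.8 Proof for Theorem 8(a)

We may assume that $\eta>0$ and that $B+V$ is below a small constant. We must show that $V\ge c\,\eta^4D\sigma^{12}$.

**Six Gaussians.** Let

$$(\lambda_1,\dots,\lambda_6)=\big(1,\ 1+\tfrac\eta2,\ 1+\eta,\ \tfrac12\sigma^2,\ \tfrac34\sigma^2,\ \sigma^2\big).$$

Let $n_1=n_2=n_3=4$, and choose $n_4,n_5,n_6\ge D/6$ with $\sum_jn_j=D+2$. For $i\le6$, let $p_i\in\mathcal G_\eta$ have a diagonal covariance in which $\lambda_j$ has multiplicity $n_j$ for $j\ne i$, and $\lambda_i$ has multiplicity $n_i-2$.

Under $p_i$, write $x_{(j)}$ for the projection of $x$ onto the $\lambda_j$-eigenspace. Put

$$\rho=\big(\|x_{(j)}\|^2,\|z_{(j)}\|^2\big)_{j\le6},\qquad w=\big(\langle x_{(j)},z_{(j)}\rangle\big)_{j\le6}.$$

By invariance under rotations of each eigenspace, the numerator of the kernel is a function $\Phi_i(\rho,w)$, and the normalizers depend only on $\rho$. So $\tilde\kappa=\gamma_i(\rho)\,\Phi_i(\rho,w)$ for some function $\gamma_i$. Likewise, $k^*$ and $\bar\kappa$ depend only on the entries of $(\rho,w)$ with $j\le3$.

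**Fixing $\rho$.** Consider the reference law under which the entries of $\rho$ are independent, and the two entries with index $j$ have law $\lambda_j\chi^2_{n_j}$. Let $\mathcal R$ be the event that every entry is within a factor 2 of its mean. Its reference probability is at least an absolute constant.

The law of $\rho$ under $p_i$ has density $(n_i-2)^2\lambda_i^2/(\|x_{(i)}\|^2\|z_{(i)}\|^2)$ relative to the reference law. This density is at least $1/16$ on $\mathcal R$. By Markov's inequality, there is a single $\rho\in\mathcal R$ such that, for all six $i$,

$$\mathbb E_{p_i}\big[(\tilde\kappa-k^*)^2\mid\rho\big]\le C(B+V),\qquad\mathbb E_{p_i}\big[(\tilde\kappa-\bar\kappa)^2\mid\rho\big]\le CV.\tag{5}$$

Fix this $\rho$ from now on.

**Averaged derivatives.** Let $\Delta_j=\|x_{(j)}\|\|z_{(j)}\|/\sqrt{n_j}$. Since $\rho\in\mathcal R$, we have $\Delta_j\ge1$ for $j\le3$ and $\Delta_j\ge c\sigma^2\sqrt D$ for $j\ge4$. Fix a smooth probability density $\varphi$ supported in $[-1,1]$, and define

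$$\psi(w)=\prod_j\Delta_j^{-1}\varphi(w_j/\Delta_j),\qquad\mathcal D_jg=-\int g(w)\,\partial_j\psi(w)\,dw.$$

For smooth $g$, integration by parts gives $\mathcal D_jg=\int\psi\,\partial_jg$.

Given $\rho$, the $w_j$ are independent under $p_i$. The cosine $w_j/(\|x_{(j)}\|\|z_{(j)}\|)$ has density $c_n(1-t^2)^{(n-3)/2}$, where $n\in\{n_j,n_j-2\}$ is at least 2 and $c_n\ge c\sqrt n$. This density is at least $c\sqrt{n_j}$ for $|t|\le n_j^{-1/2}$. So the conditional density of $w$ is at least $c\prod_j\Delta_j^{-1}$ on the support of $\psi$. By Cauchy–Schwarz, for all $i,j$ and $g$,

$$|\mathcal D_jg|\le C\Delta_j^{-1}\,\mathbb E_{p_i}[g^2\mid\rho]^{1/2}.\tag{6}$$

Put $M_{ij}=\mathcal D_j\Phi_i(\rho,\cdot)$.

**Lemma 9.** *There are polynomials $R_1,R_2$ of degree at most 2 such that $M_{i1}=R_1(\lambda_i)$ and $M_{ii}=R_2(\lambda_i)$ for $i=1,\dots,6$.*

*Proof.* Let $U$ be the $D\times2$ matrix with independent columns $u_1,u_2\sim p_i$, and let

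$$Y=(x^Tz,\ U^Tx,\ U^Tz,\ U^TU).$$

An invariant $F$ is a Borel function of the Gram matrix of its arguments. Since $\rho$ fixes $\|x\|$ and $\|z\|$, we have $F=G(Y)$, with the same $G$ for every $i$.

The law of $Y$ given $(x,z)$ depends only on $i$ and $w$. Integrating this law against $-\partial_j\psi(w)\,dw$ gives a finite signed measure $\nu_{ij}$. By the local boundedness assumption and Fubini's theorem, $M_{ij}=\int G\,d\nu_{ij}$.

We compute the Fourier–Laplace transform of $\nu_{ij}$. Take $t\in\mathbb R$, $\xi,\xi'\in\mathbb R^2$ and a $2\times2$ matrix $S\succeq0$. A row $U_r\sim\mathcal N(0,\lambda I_2)$ of $U$ satisfies

$$\mathbb E\,e^{\mathrm i\,b^TU_r-\frac12U_r^TSU_r}=\det(I+\lambda S)^{-1/2}\exp\Big(-\frac\lambda2\,b^T(I+\lambda S)^{-1}b\Big).$$

Apply this with $b=x_r\xi+z_r\xi'$ and multiply over the rows. We obtain

$$\mathbb E\,e^{\mathrm i(t\,x^Tz+\xi^TU^Tx+\xi'^TU^Tz)-\frac12\operatorname{tr}(SU^TU)}=Z\,\det(I+\lambda_iS)\,\exp\Big(\sum_jw_j\,\ell(\lambda_j)\Big),$$

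where $\ell(\lambda)=\mathrm it-\lambda\,\xi^T(I+\lambda S)^{-1}\xi'$, and $Z$ depends on neither $i$ nor $w$. The factor $\det(I+\lambda_iS)$ accounts for the two deleted rows. Applying $\mathcal D_j$ shows that the transform of $\nu_{ij}$ is

$$Z'\,\det(I+\lambda_iS)\,\ell(\lambda_j),$$

where $Z'$ depends on neither $i$ nor $j$.

For $j=1$ this is a polynomial of degree at most 2 in $\lambda_i$. The same holds for $j=i$, because

$$\det(I+\lambda S)\,\ell(\lambda)=\mathrm it\det(I+\lambda S)-\lambda\,\xi^T\operatorname{adj}(I+\lambda S)\,\xi'.$$

Suppose now that real numbers $\beta_i$ satisfy $\sum_i\beta_i\lambda_i^k=0$ for $k=0,1,2$. Then $\sum_i\beta_i\nu_{i1}$ and $\sum_i\beta_i\nu_{ii}$ have vanishing transforms, so both measures are zero. Integrating $G$ gives $\sum_i\beta_iM_{i1}=\sum_i\beta_iM_{ii}=0$. As this holds for all such $\beta_i$, both vectors lie in the span of the vectors $(\lambda_i^k)_i$, $k=0,1,2$. ∎

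**Conclusion.** For $j\le3$, the number $\tau=\mathcal D_jk^*$ depends on neither $i$ nor $j$. It equals 1 for the linear target. For the Gaussian target it equals $r^{-1}\int k^*\psi$. This is at least a constant depending on $r$, because $\|\bar x\|$ and $\|\bar z\|$ are bounded on $\mathcal R$.

By (5) and (6), for every $i$ and every $j\le3$,

$$|\gamma_iM_{ij}-\tau|\le C\sqrt{B+V}\le\tau/2.$$

In particular $M_{i1}\ne0$ for all $i$, and $|M_{i1}|\le3|M_{ii}|$ for $i\le3$.

For $i\ge4$, the function $\bar\kappa$ does not depend on $w_i$, so $\mathcal D_i\bar\kappa=0$. Then (5) and (6) give $|\gamma_iM_{ii}|\le C\sqrt{V/(D\sigma^4)}$. Since $|\gamma_iM_{i1}|\ge\tau/2$,

$$|M_{ii}|\le C\sqrt{\frac V{D\sigma^4}}\;|M_{i1}|\qquad(i\ge4).$$

Finally, apply Lagrange interpolation to $R_1$ at the three signal nodes, whose spacing is $\eta/2$. Apply it to $R_2$ at the three noise nodes, whose spacing is $\sigma^2/4$. All six nodes lie in $[0,2]$. Therefore

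$$\begin{aligned}
\max_{i\ge4}|M_{i1}|&\le C\eta^{-2}\max_{i\le3}|M_{i1}|\le C\eta^{-2}\max_{i\le3}|M_{ii}|\\
&\le C\eta^{-2}\sigma^{-4}\max_{i\ge4}|M_{ii}|\le C\eta^{-2}\sigma^{-4}\sqrt{\frac V{D\sigma^4}}\;\max_{i\ge4}|M_{i1}|.
\end{aligned}$$

The left side is nonzero. Dividing by it gives $V\ge c\,\eta^4D\sigma^{12}$. ∎
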